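# Automated proof and discovery of min–max theorems for linear systems of bounded treewidth and range

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear systems of bounded treewidth that define full-dimensional polytopes in a fixed box, we show that total dual integrality is recognized by a finite tree automaton. Weighted min–max theorems about regular families of such systems are therefore decidable; without the box, or without full dimension, they are not. If the polytopes are also integral, with bounded coefficients and boundedly many rows per variable, their minimal totally dual integral systems can be found automatically.

## 1 Introduction

Since the work of Kőnig and Edmonds, min–max theorems have been among the most sought-after results of the polyhedral method. Many start as experiments. One writes down the natural inequalities for a problem, solves the dual linear program for small graphs and assorted weights, and notices that an integer optimum always turns up. The search for a proof, or for the missing inequalities, is then done by hand.

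Köppe and Zhou [16] proposed to give work of this kind to algorithms. They treat extremality theorems for cut-generating functions, by running a test on symbolic parameters and collecting the semialgebraic cells on which one proof applies. Their search is not guaranteed to cover the parameter space.

We take up their question for min–max theorems: *can an algorithm decide whether a min–max relation holds for all weights on all members of an infinite family, and find the right relation when it does not?* We use total dual integrality (TDI) [12] as our framework, for three reasons. First, it is the standard form of a weighted min–max theorem. Second, it is the strongest kind of completeness statement about cutting planes: every valid inequality with integer coefficients follows by adding up given ones. Third, it does not visibly yield to dynamic programming. It quantifies over unbounded integer weights and multipliers, and integer programming with large domains is NP-hard already at treewidth two [14].

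Testing a single system is an old problem. It is solvable in polynomial time in fixed dimension, by Cook, Lovász and Schrijver [6], and for cones in fixed codimension [11]. In general it is coNP-complete [9,18]. For infinite families, the logical approach of Courcelle [8] decides statements about sets of vertices and edges in all graphs of bounded treewidth; see [17] for a recent theorem prover in this spirit. Kolman, Koutecký and Tiwary [15] use the same approach to construct small extended formulations. We know of no earlier result that decides total dual integrality for such families.

Our approach rests on a structure theorem (Theorem 4.3). A bounded system is TDI exactly when it generates all valid inequalities supported on a bag, and a parity interpolation property holds across the separators. Both conditions can be verified with bounded information when the treewidth is at most $k$ and the solution set is a full-dimensional polytope in $[-B,B]^V$. We obtain the following results.

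- For such systems, TDI is recognized by a computable tree automaton (Theorem 6.1). Thus min–max theorems about regular families are decidable, including "if and only if" theorems and theorems with integer parameters (Corollary 6.2).
- One system of treewidth $k$ with solutions in $[-B,B]^V$, full-dimensional or not, can be tested in time $(2B)^{2^{O(k)}}$ times a polynomial (Theorem 5.1). The max-flow min-cut property of an explicitly given clutter of bounded incidence treewidth can be tested in polynomial time (Corollary 5.2).
- The problem for families becomes undecidable if either the box or full dimension is dropped (Theorem 7.1).
- Suppose in addition that the polytopes are integral, that the coefficients are bounded, and that each variable occurs in boundedly many rows. Then one can compute an automaton that describes the minimal TDI systems of all these polytopes at once (Theorem 8.1).

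The automata are enormous, and we have not implemented them. We do not settle the question for systems with exponentially many long rows, such as odd-cycle or dijoin systems.

## 2 Total dual integrality and treewidth

Unless stated otherwise, a *function* is an affine function on $\mathbb R^V$ with integer coefficients. The constant term counts as a coefficient. A *system* $R$ is a finite list of functions, its *rows*; the row $r(x)=b_r-a_r\cdot x$ stands for $a_r\cdot x\le b_r$. Put
$$P(R)=\{x: r(x)\ge0\text{ for all }r\in R\},\qquad X(R)=P(R)\cap\mathbb Z^V.$$
The system has *range* $B$, for an integer $B\ge1$, if $P(R)\subseteq[-B,B]^V$. It is *full-dimensional*, or *integral*, if $P(R)$ is.

The system is *TDI* if the minimum in
$$\max\{c\cdot x: x\in P(R)\}=\min\Big\{\sum_r y_rb_r: y\ge0,\ \sum_r y_ra_r=c\Big\}\tag{1}$$
is attained by an integer $y$ for every $c\in\mathbb Z^V$ for which it is finite. By the theorem of Edmonds and Giles [12], a TDI system is integral.

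Let $S(R)$ be the set of nonnegative integer combinations of the rows and the constant $1$. A function is *valid* if it is nonnegative on $X(R)$. If $g$ has even linear part, $\lfloor g/2\rfloor$ denotes $g/2$ with its constant rounded down.

The next lemma is a form of the halving argument of Lovász and of Schrijver and Seymour; see [22, Chapter 22]. We include a proof.

**Lemma 2.1.** *Let $P(R)$ be a nonempty polytope, and consider the following statements.*

- *(a) $R$ is TDI.*
- *(b) $X(R)\ne\emptyset$, and every valid function lies in $S(R)$.*
- *(c) $\lfloor g/2\rfloor\in S(R)$ for every $g\in S(R)$ with even linear part.*

*Then (a) and (b) are equivalent and imply (c). If $R$ contains all the bounds $B\pm x_i$, then (c) implies (a).*

*Proof.* Under (a), the polytope is integral. So for a valid function $\beta-c\cdot x$, the number $\beta$ is at least the value of (1), and an integer minimizer shows that the function lies in $S(R)$. Under (b), take $\beta=\max_{X(R)}c\cdot x$. We get an integer dual solution of value at most $\beta$, which is optimal. Also (b) gives (c), because $\lfloor g/2\rfloor$ is valid whenever $g$ is.

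Assume (c) and the bounds. Let $h(c)$ be the value of (1), and let $\beta(c)$ be the least integer $\beta$ with $\beta-c\cdot x\in S(R)$. It exists because of the bounds, and $\beta(c)\ge h(c)$.

Let $y$ be a real minimizer. The coefficients of $\sum_r\lfloor 2^jy_r\rfloor r$ differ from those of $2^j(h(c)-c\cdot x)$ by amounts bounded independently of $j$. Correcting the linear part with the bounds gives $\beta(2^jc)\le2^jh(c)+O(1)$. By (c), $\beta(c)\le2^{-j}\beta(2^jc)$. Hence $\beta(c)=h(c)$. ∎

A *tree decomposition* of $R$ is a tree $T$ with a *bag* $V_t\subseteq V$ at each node. The nodes whose bags contain a given variable form a nonempty subtree, and each row is assigned to a node whose bag contains its support. The *treewidth* is the least $k$ for which all bags can have size at most $k+1$. We take $T$ rooted and ordered, with at most two children per node. For fixed $k$, a decomposition can be found in linear time [1]. The *incidence treewidth* is the treewidth of the bipartite graph that joins each row to its variables.

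A *code* of $R$ is a tree decomposition written as a labeled tree. The label of a node names at most $k+1$ variables, says which of them are variables of the parent, and lists the rows assigned to the node. It may carry further information, such as a graph on the bag. A *regular family* is a set of codes, over a finite alphabet of labels, accepted by a finite tree automaton.

We use the theorem of Thatcher and Wright [24]: a sentence of monadic second-order logic (MSO) about labeled trees can be effectively converted into an equivalent automaton. Inclusion between regular families is decidable.

## 3 Examples of min–max theorems

We give three examples, in which $G$ is a graph with vertex set $V$; see [23, Chapters 18, 64, 65]. In the last one the natural min–max relation fails.

**Theorem 3.1 (Kőnig, Egerváry).** *The system $0\le x\le1$, $x_u+x_v\le1$ for all edges $uv$, is TDI if and only if $G$ is bipartite.*

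**Theorem 3.2 (Lovász, Fulkerson, Chvátal; in this form using [3]).** *The system $x\ge0$, $\sum_{v\in Q}x_v\le1$ for all cliques $Q$, is TDI if and only if $G$ has no odd hole and no odd antihole.*

**Example 3.3.** The system $0\le x\le2$, $x_u+x_v\le2$ for all edges $uv$, is integral for every $G$. For an odd cycle and $c=\mathbf 1$, however, the only optimal dual solution puts $1/2$ on every edge. To obtain a min–max theorem, one must add the redundant inequality $\sum_vx_v\le|V|$.

**Observation 3.4.**

1. A tree decomposition of $G$ is also one of the system, because every clique lies in a bag.
2. The systems are full-dimensional and have range $2$.
3. The conditions on $G$ are expressible in MSO. For treewidth at most $k$, they therefore define regular families [8].

**Remark 3.5.** The theorems of Edmonds on matchings and of Lucchesi and Younger on directed cuts concern systems whose treewidth is unbounded even when that of the graph is bounded. Our results do not apply to them.

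## 4 Local structure of total dual integrality proofs

Fix $k$ and $B$, and put
$$d=k+2,\qquad N=2d\cdot d!\,B^d,\qquad M=dNB.$$
A function of at most $k+1$ variables is *small* if its coefficients are at most $N$ in absolute value. Its absolute value is then at most $M$ at every *box point*, that is, at every integer point with coordinates in $[-B,B]$.

A function $m'$ *conforms* to $m$ if, at every box point, $m'$ is zero or has the same sign as $m$. The following is a standard conformal decomposition argument, as in [5].

**Lemma 4.1.** *Every function $m$ of at most $k+1$ variables can be written as $m=m_0+2(m_1+\dots+m_l)$, where all $m_j$ are small functions of the same variables and conform to $m$.*

*Proof.* The real affine functions that conform to $m$ form a pointed cone in a space of dimension at most $d$. Its defining constraints have integer coefficients of absolute value at most $B$. By Cramer's rule, its extreme rays have integer generators with coefficients at most $d!\,B^d$.

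By Carathéodory's theorem, $m=\sum_j\lambda_jg_j$ with $\lambda_j\ge0$ and at most $d$ such generators $g_j$. Take $m_0=m-2\sum_j\lfloor\lambda_j/2\rfloor g_j$. ∎

Now let $R$ have range $B$, let $X=X(R)$ be nonempty, and fix a tree decomposition of width at most $k$. Let $H_t$ be the finite set of all small valid functions supported on $V_t$. It contains the constant $1$ and the bounds $B\pm x_i$ for $i\in V_t$. By Lemma 4.1, every valid function supported on $V_t$ lies in $S(H_t)$.

For a connected subtree $T'$, let $V(T')$ be the union of its bags. Let $H(T')$ be the concatenation of the lists $H_t$ for $t\in T'$, viewed as a system in the variables $V(T')$. Let $Z(T')$ be the set of its integer solutions. This set consists of box points and contains the projection of $X$, but it may be larger. We write $Z(t)$ for $Z(\{t\})$.

**Lemma 4.2.** *Every $f\in S(R)$ that is supported on $V(T')$ lies in $S(H(T'))$.*

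*Proof.* Write $f$ as a sum of rows and ones. For a component $C$ of $T-T'$, let $f_C$ be the sum of those terms that are rows assigned to $C$.

A variable outside $V(T')$ occurs in the bags of only one component. Since it does not occur in $f$, it occurs in no $f_C$. Hence $f_C$ is supported on the bag of the node of $T'$ adjacent to $C$. So $f$ is a sum of valid functions, each supported on a bag of $T'$. ∎

Number the nodes $t_1,\dots,t_n$ in preorder, so that each $T_i=\{t_1,\dots,t_i\}$ is connected. Put $U_i=V(T_i)\cap V_{t_{i+1}}$.

An *even pair at stage $i$* consists of a sum $g$ of a sublist of $H(T_i)$ and a sum $g'$ of a sublist of $H_{t_{i+1}}$, such that $g+g'$ has even linear part. An *interpolant* for the pair is a function $m$ supported on $U_i$ such that
$$m\equiv g\pmod 2,\qquad -g\le m\ \text{ on }Z(T_i),\qquad m\le g'\ \text{ on }Z(t_{i+1}).\tag{2}$$
The congruence is meant coefficient by coefficient.

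If there is an interpolant $m$, there is a small one. Indeed, the function $m_0$ of Lemma 4.1 is congruent to $m$ and lies between $0$ and $m$ at each box point, while $g$ and $g'$ are nonnegative on the sets in (2).

**Theorem 4.3.** *Let $R$ have range $B$, let $X\neq\emptyset$, and fix a tree decomposition of width at most $k$. Then $R$ is TDI if and only if both of the following hold.*

- **(L)** *$H_t\subseteq S(R)$ for every node $t$.*
- **(I)** *Every even pair, at every stage, has a small interpolant.*

*Proof.* Let $R$ be TDI. Then (L) follows from Lemma 2.1(b). Let $(g,g')$ be an even pair at stage $i$. The function $\lfloor(g+g')/2\rfloor$ is valid and supported on $V(T_{i+1})$. By Lemmas 2.1 and 4.2, it equals $f+f'$ for some $f\in S(H(T_i))$ and $f'\in S(H_{t_{i+1}})$. For some $\varepsilon\in\{0,1\}$, we thus have
$$m:=2f-g=g'-2f'-\varepsilon.$$
The first expression is supported on $V(T_i)$ and the second on $V_{t_{i+1}}$. So $m$ is supported on $U_i$, and it satisfies (2). This proves (I).

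Conversely, assume (L) and (I). Each system $H_t$ is TDI by Lemma 2.1(c): if $g\in S(H_t)$ has even linear part, then $\lfloor g/2\rfloor$ is valid and supported on $V_t$.

We show by induction that each $H(T_i)$ is TDI. Suppose that $H(T_i)$ is, and let $F\in S(H(T_{i+1}))$ have even linear part. Reducing the multipliers modulo $2$ gives
$$F=g+g'+2F',$$
where $(g,g')$ is an even pair and $F'\in S(H(T_{i+1}))$. Let $m$ be an interpolant. Then
$$\lfloor F/2\rfloor=F'+\frac{g+m}{2}+\Big\lfloor\frac{g'-m}{2}\Big\rfloor.$$
The second term has integer coefficients and is nonnegative on $Z(T_i)$. It lies in $S(H(T_i))$ by Lemma 2.1(b), applied to the TDI system $H(T_i)$. In the same way, the third term lies in $S(H_{t_{i+1}})$. So $H(T_{i+1})$ satisfies Lemma 2.1(c) and is TDI.

Finally, (L) and Lemma 4.2 give $S(R)=S(H(T))$. Thus the two systems have the same solutions, and statement (b) of Lemma 2.1 passes from $H(T)$ to $R$. ∎

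Condition (I) mentions no objective function, and its multipliers are $0$ or $1$. This is what makes automation possible.

## 5 Testing one system by dynamic programming

We use two known results.

- Chandrasekaran [2] (see also [22, Chapter 22]) gave a polynomial-time algorithm that, for a TDI system with integer matrix and an integer $c$, finds an integer minimizer in (1) when the minimum is finite.
- By Doignon's theorem [10], a finite system of linear inequalities with no solution in $\mathbb Z^d$ has a subsystem of at most $2^d$ inequalities with no such solution.

**Theorem 5.1.** *Whether a system of treewidth at most $k$ and range $B$ is TDI can be decided in time $(2B)^{2^{O(k)}}$ times a polynomial in its binary encoding length.*

*Proof.* If $P(R)$ is empty, the system is vacuously TDI. Otherwise, compute a tree decomposition, and compute the projections of $X$ onto the bags by the usual dynamic program over box points. If $X$ is empty, the system is not TDI. If not, list the sets $H_t$; each has at most $(2N+1)^d$ members.

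*Testing (L).* For each $f=\beta-c\cdot x$ in some $H_t$, run Chandrasekaran's algorithm for as many steps as it may need on TDI inputs of this size. If it returns an integer dual solution of value at most $\beta$, then $f\in S(R)$. If it does not, then $R$ is not TDI.

*Testing (I) at stage $i$.* Put $s=2^d$. For a given even pair, the functions $m\equiv g$ on $U_i$ form a translate of a lattice of rank at most $d$, and the other conditions in (2) are linear inequalities in $m$. By Doignon's theorem, the pair has no interpolant if and only if there are $z^1,\dots,z^s\in Z(T_i)$ such that no small $m\equiv g$ on $U_i$ satisfies
$$g(z^j)+m(z^j)\ge0\quad(j=1,\dots,s),\qquad m\le g'\ \text{ on }Z(t_{i+1}).\tag{3}$$
We search for $g$ and the $z^j$ simultaneously.

Root $T_i$ at the neighbor of $t_{i+1}$. For a node $t$, consider the system formed by the lists $H_{t'}$ at and below $t$. Take $s$ integer solutions $z^j$ of this system, and a sum $g$ of a sublist whose coefficients on the variables outside $V_t$ are even. The *record* of this choice consists of:

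- the restrictions of the $z^j$ to $V_t$;
- the parities of the constant of $g$ and of its coefficients on $V_t$;
- the numbers $\min\{g(z^j),M\}$.

There are $(2B)^{2^{O(k)}}$ possible records.

The records that occur at $t$ are computed from those of its children. We discard a child's record if a variable outside $V_t$ has odd parity. We match the remaining records with $s$ points of $Z(t)$, and add their parities and truncated values. Then we go through $H_t$, including or omitting each member in turn. All summands are nonnegative, so truncation at $M$ is compatible with addition.

The possible functions $g'$ have coefficients at most $N|H_t|$, and they are listed in the same incremental way. A record at the root, together with $g'$, determines whether the pair is even. Since $|m|\le M$ on box points, it also determines whether (3) has a small solution. Theorem 4.3 completes the proof. ∎

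The running time is polynomial in $B$ for fixed $k$. This allows us to treat long rows.

**Corollary 5.2.** *Let $R$ have incidence treewidth at most $k$ and range $B$, and let the entries of the vectors $a_r$ be at most $\Delta\ge1$ in absolute value. Then TDI can be tested in time $(2|V|B\Delta)^{2^{O(k)}}$ times a polynomial. In particular, the max-flow min-cut property of explicitly given clutters of bounded incidence treewidth is decidable in polynomial time.*

*Proof.* Take a rooted binary tree decomposition of the incidence graph. Assign each nonzero term $a_{ri}x_i$ to one node that contains both $r$ and $i$. For each node $t$ containing $r$, introduce a variable $\sigma_{r,t}$ and the equation
$$\sigma_{r,t}=(\text{sum of the terms of }a_r\cdot x\text{ assigned to }t)+\sum_{t'}\sigma_{r,t'},$$
where $t'$ runs over the children that contain $r$. Write each equation as two rows. Replace $r$ by $b_r-\sigma_{r,t}$, where $t$ is the top node containing $r$.

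The new system $R'$ has treewidth at most $3k+2$ and range $|V|B\Delta$. Eliminating the new variables maps $S(R')$ onto $S(R)$ and identifies $X(R')$ with $X(R)$. The functions sent to zero are integer combinations of the equations, so they lie in $S(R')$. Hence Lemma 2.1(b) holds for $R'$ if and only if it holds for $R$, and Theorem 5.1 applies.

A clutter has the max-flow min-cut property if the system $x\ge0$, $\sum_{e\in C}x_e\ge1$ for all members $C$, is TDI. Adding $x\le1$ does not affect this. When minimizing, an element of negative weight is simply set to $1$. For nonnegative weights, a unit of multiplier on $x_e\le1$ can be traded for the removal of one member through $e$ from the packing. ∎

## 6 Proving theorems about families using tree automata

Put $N'=d!\,B^dM$. The *summary* of a label consists of its variables and their identification with those of the parent, the set of box points that satisfy its rows, and the set of its rows with coefficients at most $N'$ in absolute value. For fixed $k$ and $B$ there are finitely many summaries.

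**Theorem 6.1.** *From $k$ and $B$ one can compute a finite tree automaton, reading only summaries, that accepts a code of width at most $k$ if and only if its system is full-dimensional, has range $B$, and is TDI.*

*Proof.* Let $X$ be the set of box points satisfying all rows, and define the sets $H_t$ from $X$. For an edge $e$ of $T$, let $V_e$ be the intersection of its two bags. Consider (I) and the following conditions.

- **(D)** $X\ne\emptyset$, and no nonzero member of any $H_t$ vanishes on all of $X$.
- **(L′)** For every $t$ and every $f\in H_t$, there is a representation $f=y_0+\sum_ry_rr$ with all multipliers in $\{0,\dots,M\}$ that uses only rows with coefficients at most $N'$. Moreover, for each edge $e$, the sum $f_e$ of the terms $y_rr$ on the side of $e$ away from $t$ is supported on $V_e$ and has coefficients at most $N'$.

*The conditions are necessary.* Let $R$ be full-dimensional and TDI, with range $B$. Then $X$ affinely spans $\mathbb R^V$, which gives (D). Theorem 4.3 gives (I), and a representation of each $f\in H_t$ with nonnegative integer multipliers. As in Lemma 4.2, each $f_e$ is supported on $V_e$. On $X$ we have
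$$0\le f_e\le f\le M,\qquad 0\le y_rr\le M,\qquad y_0\le M.$$
A function of at most $k+1$ variables is determined by its values at no more than $d$ points of $X$. By Cramer's rule, the functions $f_e$ and the rows that are used have coefficients at most $N'$. A nonzero row is at least $1$ somewhere on $X$, so its multiplier is at most $M$. Zero rows can be omitted. This is (L′).

*The conditions are sufficient.* Condition (L′) implies (L). In particular, the bounds $B\pm x_i$ lie in $S(R)$, so $R$ has range $B$ and $X=X(R)$. By Theorem 4.3, $R$ is TDI. Also $P(R)=P(H(T))$, and by (D) this system has no nontrivial implicit equation. So $R$ is full-dimensional.

*The conditions are expressible in MSO.* In MSO we may quantify over annotations of the nodes by elements of a fixed finite set.

A box point is such an annotation, subject to agreement on shared variables. Its membership in $X$ is checked at each node from the summary. Hence "$f\in H_t$" is definable for each of the finitely many small $f$, and so is (D). The preorder is definable, and so is membership in $Z(T_i)$.

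For (L′), we guess the multipliers and the functions $f_e$, and check one identity between functions at each node. These identities add up to the required representation.

For (I), a sublist of $H(T_i)$ is again an annotation. The parities of the coefficients of its sum $g$ are verified by guessing partial sums modulo $2$. For $z\in Z(T_i)$, the number $\min\{g(z),M\}$ is verified by guessing truncated partial sums. The same holds for $g'$. For each of the finitely many small $m$, this expresses (2).

The theorem of Thatcher and Wright converts the resulting sentence into an automaton. ∎

**Corollary 6.2.** *Let $B$ and a regular family $\mathcal F$ of codes be given.*

1. *It is decidable whether all systems of $\mathcal F$ are full-dimensional, of range $B$, and TDI. It is also decidable whether the members with these properties form a given regular subfamily. If such a statement is false, it has a counterexample of computably bounded size.*
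2. *Suppose the coefficients in the labels are integer polynomials in parameters $\theta$. Then one can compute a semialgebraic set whose integer points are exactly those $\theta\in\mathbb Z^p$ for which all systems of $\mathcal F$ have these properties.*

*Proof.* The first part is a comparison of tree automata. If the deterministic product automaton accepts a counterexample, it accepts one whose height is at most its number of states.

For the second part, the summaries of the finitely many labels depend only on the signs of finitely many polynomials in $\theta$. These are the values of the rows at box points, and the differences between their coefficients and the integers in $[-N',N']$. Run the inclusion test once for each sign pattern, and take the union of the cells that pass. ∎

The second part gives a cell decomposition of the kind sought in [16]. Here the number of cells is always finite, and each cell carries a proof for systems of all sizes.

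**Remark 6.3.** For each $k$, the corollary proves the restrictions of Theorems 3.1 and 3.2 to treewidth $k$ mechanically.

It also decides, for each $k$, the restriction to treewidth $k$ of the assertion of Conforti and Cornuéjols that the packing property implies the max-flow min-cut property [7]. A minor packs if it has disjoint members and a cover, inside their union, that meets each of them once. So the packing property is expressible in MSO. Singleton members split off and can be ignored, which makes the system with $x\le1$ full-dimensional.

## 7 Limits of automated proofs

Neither the bounded range nor full dimension can be dropped from Corollary 6.2.

**Theorem 7.1.** *No algorithm decides whether all systems of a regular family are TDI. This remains true under either of the following promises.*

- *(a) All systems have treewidth at most $11$ and define full-dimensional cones, and so are integral.*
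- *(b) All systems have treewidth at most $5$ and range $1$.*

*Proof.* We encode Post's correspondence problem [20] by matrices, following Paterson [19]. We are given finitely many pairs of nonempty words in the digits $2,3$. For a sequence $w$ of $l\ge1$ pairs, let $u_j$ and $v_j$ be the decimal values of the two concatenations of the first $j$ pairs, with $u_0=v_0=0$. It is undecidable whether some $w$ has $u_l=v_l$.

The vectors $\mu^j=(1,u_j,v_j,u_j^2,u_jv_j,v_j^2)$ satisfy $\mu^j=A_j\mu^{j-1}$, where $A_j$ is a nonnegative integer matrix that depends only on the $j$th pair. In both constructions below, the bags consist of two consecutive blocks of variables. The codes are paths that form a regular family. We show that the system for $w$ is TDI if and only if $u_l\ne v_l$.

(a) Put $\eta=(-2,0,0,2,-4,2)$ and
$$\mu^*=\eta\cdot\mu^l=2(u_l-v_l)^2-2.$$
The variables are $x^0,\dots,x^l\in\mathbb R^6$ and $x^*\in\mathbb R$. The *basic rows* are the entries of
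$$x^j-A_{j+1}^{\mathsf T}x^{j+1}\quad(0\le j<l),\qquad x^l-\eta x^*,\qquad x^*.$$
Being triangular, they form a basis of the lattice of integer linear forms. Give each basic row $\rho$ the corresponding entry $\mu_\rho$ of $(\mu^0,\dots,\mu^l,\mu^*)$. There is one further row, $r_0=x^0_1$. Telescoping gives
$$r_0=\sum_\rho\mu_\rho\,\rho.$$
The cone is full-dimensional: make all basic rows positive and the first one large.

If $u_l\ne v_l$, then all $\mu_\rho$ are nonnegative. Thus $r_0$ is redundant, and the system is TDI because the basic rows are a lattice basis.

If $u_l=v_l$, then $\mu^*=-2$. The integer form
$$f=\sum_\rho\lceil\mu_\rho/2\rceil\rho=\tfrac12r_0+\tfrac12\sum_{\mu_\rho\text{ odd}}\rho$$
is nonnegative on the cone. A representation of $f$ with multiplier $y$ on $r_0$ has multiplier $2y-1$ on the row $x^*$. It has multiplier $\lceil u_l/2\rceil-yu_l$ on a row with $\mu_\rho=u_l\ge2$. No integer $y$ makes both nonnegative, so the system is not TDI.

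(b) Take variables $z^0,\dots,z^l\in[0,1]^3$. Let $A'_j$ be the upper left $3\times3$ block of $A_j$. Impose $z^0_2=z^0_3=0$ and $z^j=A'_jz^{j-1}$, so that $z^j=\tau(1,u_j,v_j)$ with $\tau=z^0_1$. Finally impose $z^l_2=z^l_3$.

If $u_l=v_l$, the polytope has a fractional vertex at $\tau=1/u_l$, so the system is not TDI. Otherwise the polytope is $\{0\}$. Then $S(R)$ contains $\tau$ and $-|u_l-v_l|\tau$, and hence $-\tau$. Together with the equations, this gives every integer linear form, so Lemma 2.1(b) holds. ∎

## 8 Automated discovery of min–max theorems

When an integral system is not TDI, as in Example 3.3, we want to find the missing inequalities. Let $P(R)$ be a full-dimensional integral polytope, and let $X=X(R)$. For $c\in\mathbb Z^V$, put
$$\hat c(x)=\max_{x'\in X}c\cdot x'-c\cdot x.$$
Call $c\ne0$ *essential* if it is not a sum of two nonzero integer vectors that have a common maximizer in $X$. By a theorem of Schrijver [21], the functions $\hat c$ with $c$ essential form the unique minimal TDI system with integer coefficients for $P(R)$.

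Essential vectors can have unbounded support. In Example 3.3, an optimal dual solution for a summand of $\mathbf 1$ on an odd cycle has entries in $[0,\frac12]$, and adjacent entries have integer sums. So its entries are all $0$ or all $\frac12$, and $\mathbf 1$ is essential.

Fix $B$, an integer $D$, and a finite alphabet of labels of width at most $k$. Let $\Delta$ bound the entries of the vectors $a_r$ in the alphabet. Call a code *admissible* if its system is full-dimensional and integral, has range $B$, and has each variable in at most $D$ rows. By Proposition A.1, the admissible codes form a computable regular family.

**Theorem 8.1.** *For these data, the following hold.*

1. *The essential vectors of admissible codes have entries at most $D\Delta$ in absolute value. One can compute a tree automaton that reads a code, with such an integer $c_i$ attached to each variable, and accepts if and only if the code is admissible and $c$ is essential.*
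2. *For every integer $q\ge1$, one can compute a tree automaton that accepts exactly those admissible codes for which (1) has a minimizer with entries in $\frac1q\mathbb Z$ for every integer $c$.*

We first need a bounded certificate of optimality. Let $W_t$ be the intersection of $V_t$ with the bag of its parent, with $W_t=\emptyset$ at the root. Put $K=2D\Delta(k+1)B+1$.

Suppose that each node has a table $p_t$ that assigns an integer in $[-K,K]$ to each box point on $W_t$. Define
$$\omega_t(x)=p_t(x)-\sum_{t'\text{ child of }t}p_{t'}(x)-\sum_{i\in V_t\setminus W_t}c_ix_i.$$
The tables are a *certificate for $c$ at $x^0\in X$* if $x^0$ minimizes every $\omega_t$ over $X$. The $\omega_t$ add up to a constant minus $c\cdot x$. So in this case $x^0$ maximizes $c$, and
$$\hat c(x)=\sum_t\big(\omega_t(x)-\omega_t(x^0)\big)\tag{4}$$
is a sum of nonnegative integers for $x\in X$.

**Lemma 8.2.** *If the code is admissible and $\hat c=\sum_ry_rr$ with real multipliers $0\le y_r\le2$, then $c$ has a certificate at each of its maximizers in $X$.*

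*Proof.* Let $\rho_t$ be the sum of the terms $y_rr$ assigned to $t$. Add these sums over the nodes at or below $t$, and delete the terms in variables outside $W_t$. Call the resulting real affine function $\pi_t$. All rows containing a variable of $V_t\setminus W_t$ lie at or below $t$. Hence
$$\rho_t=\pi_t-\sum_{t'}\pi_{t'}-\sum_{i\in V_t\setminus W_t}c_ix_i.$$
On $X$ the left side is nonnegative and the last sum is an integer. Therefore
$$\lfloor\pi_t(x)\rfloor-\sum_{t'}\lfloor\pi_{t'}(x)\rfloor-\sum_{i\in V_t\setminus W_t}c_ix_i\ \ge\ 0\qquad(x\in X).$$
These expressions add up to $\hat c(x)$, because $\pi_t$ at the root is the integer constant of $\hat c$. So they all vanish at each maximizer.

Set $p_t(x)=\lfloor\pi_t(x)\rfloor-\lfloor\pi_t(0)\rfloor$. This changes the expressions only by constants. The linear coefficients of $\pi_t$ are at most $2D\Delta$ in absolute value, so $|p_t|\le K$. ∎

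*Proof of Theorem 8.1.* We may ignore constant rows. Since the polytope is integral, the minimizers in (1) are exactly the vectors $y\ge0$ with $\hat c=\sum_ry_rr$.

We claim that $c\ne0$ is essential if and only if the following hold.

- **(E1)** The entries of $c$ are at most $D\Delta$ in absolute value, and $c$ has a certificate.
- **(E2)** There is no row $r$ with $\hat c\ge2r$ on $X$.
- **(E3)** There is no decomposition $c=c'+c''$ into nonzero integer vectors, with entries at most $2D\Delta$ in absolute value, that have certificates at a common point.

Let $c$ be essential. Suppose that $\hat c\ge r$ on $X$ for a row $r$. At a maximizer of $c$, both $r$ and $\hat c-r$ vanish. This point therefore maximizes both $a_r$ and $c-a_r$, which forces $c=a_r$ and $\hat c=r$.

Consequently, either $\hat c$ is a row, or every minimizer $y$ has all entries below $1$. In both cases there is a minimizer with entries in $[0,1]$, and Lemma 8.2 gives (E1). If $\hat c\ge2r$, then $\hat c=r$, so $r$ vanishes on $X$, contrary to full dimension. This gives (E2). Condition (E3) is immediate.

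Conversely, let $c=c'+c''$ with nonzero integer summands that have a common maximizer. Then $\hat c=\widehat{c'}+\widehat{c''}$. Choose dual minimizers $y'$ and $y''$ for the summands. If one of them has an entry above $2$, then (E2) fails. Otherwise the entries of $c'$ and $c''$ are at most $2D\Delta$, and (E3) fails by Lemma 8.2. This proves the claim.

The three conditions are expressible in MSO. Bounded vectors, box points and tables are finite annotations. Once a certificate is guessed, (E2) compares a sum of bounded nonnegative terms, given by (4), with the bounded number $2r(x)$. This is done with truncated partial sums. The first part follows.

For the second part, note that $\sum_{x\in X}\hat c(x)$ is a positive integer for $c\neq0$. Repeated splitting therefore writes every nonzero $\hat c$ as a sum of functions of essential vectors, and the corresponding dual minimizers add up. So it suffices to consider essential $c$.

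By (E2), all minimizers for such a $c$ have entries below $2$. We must therefore express the following statement: for every essential $c$, there are integers $0\le y_r\le2q$ and a point $x^0\in X$ with
$$\sum_ry_ra_r=qc,\qquad y_r\,r(x^0)=0\ \text{ for all }r.$$
Each variable occurs in at most $D$ rows, so this is again an MSO statement. ∎

**Remark 8.3.** The first part of the theorem needs no conjecture as input. It returns a finite description of the inequalities of the min–max theorem for all admissible systems.

The second part decides, for each bound on treewidth and degree, the corresponding restriction of Seymour's question whether ideal clutters have quarter-integral optimal packings [23, §79.3e]. We do not know whether a single denominator $q$ always serves all admissible codes over a given alphabet.

## A Appendix: Checking the integrality hypothesis

The following auxiliary fact is used in Section 8. Its gluing condition is a variant of the projected faces property of Margot [13]; see also [4].

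**Proposition A.1.** *For each $B$ and each finite alphabet, the codes of full-dimensional integral systems of range $B$ form a computable regular family.*

*Proof.* Define $X$ and $H_t$ as in the proof of Theorem 6.1. For sublists $J$ of $H(T_i)$ and $J'$ of $H_{t_{i+1}}$, let $Y$ be the projection onto $U_i$ of the points of $Z(T_i)$ at which all of $J$ vanishes. Define $Y'$ in the same way from $Z(t_{i+1})$ and $J'$. Consider (D) and the following conditions.

- **(C)** For all $i,J,J'$, if the convex hulls of $Y$ and $Y'$ meet, then $Y$ and $Y'$ meet.
- **(F)** For each nonzero $f$ in $H(T)$, some nonzero row vanishes at all points of $X$ where $f$ vanishes.

These are MSO conditions, since there are finitely many possibilities for $(Y,Y')$. We show that they characterize the family.

Let $R$ be full-dimensional and integral, with range $B$. Then (D) holds, and (F) holds because every proper face lies in a facet. Every valid function has a positive multiple in $S(R)$. By Lemma 4.2, $P(H(T_{i+1}))$ is therefore the convex hull of the projection of $X$, and so it is integral. A common point of the convex hulls of $Y$ and $Y'$ extends to a point of this polytope at which $J$ and $J'$ vanish. The face that they define thus contains an integer point, which proves (C).

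Conversely, assume the three conditions. Each $H_t$ is TDI, as in the proof of Theorem 4.3, and hence integral. Suppose that $H(T_i)$ is integral. Let $z$ be a vertex of $P(H(T_{i+1}))$, and let $J,J'$ consist of all functions in the two lists that vanish at $z$. The restriction of $z$ to $U_i$ lies in the convex hulls of both $Y$ and $Y'$. By (C), there is an integer solution at which $J$ and $J'$ vanish, and it must equal $z$.

By induction, $H(T)$ is integral. Since it implies all rows and bounds, $P(H(T))=\operatorname{conv}X$. By (D) this polytope is full-dimensional, and by (F) each of its facets is defined by a row of $R$. Hence it equals $P(R)$. ∎
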